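# Binary Codes of Minimum Distance at Least Eight Have Decoder Ties Unless They Are Products of Repetition Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic generalized Poor-Verdú lower bound equals the maximum-likelihood error probability of a code over the binary symmetric channel (BSC) exactly when the code has no decoder ties. We ask which codes have this property. It is proved that a binary code of minimum distance at least eight, linear or not, has no ties if and only if it is a product of odd-length repetition codes, up to translation and constant coordinates. The Golay code shows that eight cannot be lowered. With no assumption on the distance, the largest tie-free code of blocklength $n$ with error probability at most a fixed $\epsilon\in(0,1)$ carries $(E_p+o(1))\,n/\ln n$ bits, where $E_p=-\ln\big(2\sqrt{p(1-p)}\big)$ and $0<p<1/2$ is the crossover probability. Reliable communication at a positive rate therefore forces ties. Over nonbinary alphabets, every code with at least two codewords and minimum distance at least six has a tie. The proofs rest on showing that each decoding region of a tie-free code is a matroid.

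**Index Terms.** Binary symmetric channel, maximum likelihood decoder ties, Poor-Verdú bound, perfect codes, unique coset leaders, matroids, strong converse.

## I. Introduction

The Poor-Verdú bound [1] on the error probability of multihypothesis testing was generalized in [2] by tilting the posterior distribution, and its limit under infinite tilting was found in [3]. For a block code used over the BSC with crossover probability $0<p<1/2$, this limit $b_n$ is the probability that some codeword is strictly closer to the channel output than the transmitted one. Chang, Chen, Alajaji and Han [4] proved that the maximum-likelihood (ML) error probability $a_n$ satisfies

$$b_n\le a_n\le\Big(1+\frac{1-p}{p}\,n\Big)b_n. \tag{1}$$

A bound of the same form for non-uniform inputs was given in [5]. The gap between $a_n$ and $b_n$ comes entirely from decoder ties. A footnote of [4] observes that the gap vanishes for two codewords at odd distance.

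In this paper, we ask which codes have no ties at all, so that the first inequality in (1) is an equality. Perfect codes and their products qualify. In general, however, the decoding regions of a tie-free code need not be balls and need not have equal sizes, so the sphere-packing equation is not available. We nevertheless classify the binary tie-free codes of minimum distance at least eight. We also determine to first order how many bits a tie-free code of any minimum distance can carry at a given error probability.

The effect of ties on random-coding bounds is studied in [6], [7]. The closest structural result is the classification of the parameters of perfect codes [8]–[11], which covers the case where all decoding regions are balls of one radius. Tie-free codes of covering radius one are known as perfect dominating sets [12], [13], and an example with regions of unequal sizes appears in [14]. For linear codes, being tie-free means that every coset has a unique leader. Uniquely correctable errors are studied in [15], and minimal uncorrectable errors are described as halves of codewords in [16]. In approximation theory, a set with unique nearest points is called a Chebyshev set, and in Euclidean space these are the nonempty closed convex sets [17]. To our knowledge, no classification of tie-free codes of large minimum distance, and no determination of their reliable rate, has been given before.

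Section II states the results and outlines the argument. Section III proves the two binary theorems, and Section IV concludes. The appendices contain one deferred step and the nonbinary case.

We write $[n]\triangleq\{1,\ldots,n\}$ and identify binary words with subsets of $[n]$, so that $\oplus$ is symmetric difference. The Hamming distance is $d(\cdot,\cdot)$. We abbreviate $I\cup\{e\}$ and $I\setminus\{e\}$ to $I+e$ and $I-e$.

## II. Analysis of Codes Without Decoder Ties

Let $\mathcal C\subseteq\{0,1\}^n$ have $M\ge1$ equiprobable codewords. A code with one codeword has infinite minimum distance by convention. For a word $y$, let $f(y)\triangleq\min_{x\in\mathcal C}d(x,y)$, and let $\nu(y)$ be the number of codewords attaining the minimum. An ML decoder selects one of these codewords, whereas $b_n$ counts all of them as correct. Hence

$$a_n-b_n=\frac1M\sum_{y}\big(\nu(y)-1\big)\,p^{f(y)}(1-p)^{n-f(y)}. \tag{2}$$

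Thus $a_n=b_n$ if and only if $\nu\equiv1$, a condition that does not depend on $p$.

**Definition 1.** The code $\mathcal C$ is *tie-free* if every word has a unique nearest codeword. It is a *repetition product* if

$$\mathcal C=\Big\{x\oplus\textstyle\bigcup_{j\in J}S_j:\ J\subseteq[k]\Big\}$$

for a word $x$ and $k\ge0$ pairwise disjoint sets $S_1,\ldots,S_k$ of odd size. It *contains a Golay code* if fixing $n-23$ coordinates at suitable values leaves a perfect three-error-correcting code of length 23.

A repetition product is decoded by a majority vote on each $S_j$, so it is tie-free. The first theorem gives a converse.

**Theorem 1.** *A binary code of minimum distance at least $8$ is tie-free if and only if it is a repetition product. The same holds for a binary code of minimum distance at least $4$ that does not contain a Golay code.*

The second theorem makes no assumption on the minimum distance.

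**Theorem 2.** *Fix $0<p<1/2$ and let $E_p\triangleq-\ln\big(2\sqrt{p(1-p)}\big)$.*

*i) There is $\epsilon_0(p)>0$ such that a tie-free code with even one codeword of conditional error probability below $\epsilon_0(p)$ is a repetition product.*

*ii) For each fixed $0<\epsilon<1$, the largest size $M^*(n,\epsilon)$ of a tie-free code of blocklength $n$ with $a_n\le\epsilon$ satisfies*

$$\log_2M^*(n,\epsilon)=\big(E_p+o(1)\big)\frac{n}{\ln n}.$$

*iii) For each $R>0$ there is $\alpha=\alpha(p,R)>0$ such that every tie-free code with $M\ge2^{nR}$ has $1-a_n\le2e^{-\alpha n}$.*

The definition of a tie-free code applies to any finite alphabet, and the third theorem treats the remaining alphabets.

**Theorem 3.** *Over an alphabet of size $q\ge3$, no code with at least two codewords and minimum distance at least $6$ is tie-free.*

The thresholds $8$ and $6$ are best possible, by the binary and ternary Golay codes. Theorems 1 and 3 extend the following two known facts from perfect codes to all tie-free codes, and their proofs use these facts. Theorem 2 uses neither.

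- **(F1)** [8], [9] If the balls of radius $\rho\ge2$ around the words of a code partition $\{0,1\}^N$ and $N>2\rho+1$, then $(N,\rho)=(23,3)$.
- **(F2)** [10], [11] Over an alphabet of size $q\ge3$, there is no perfect code of radius at least $3$ with more than one codeword.

One might expect every tie-free code to be a product of perfect codes. This fails even for linear codes.

**Example 1.** Let $\mathcal G$ be the extended Golay code, which has length 24, even weights, minimum distance 8 and covering radius 4 [18]. Let $u$ have weight 3, and put $\mathcal C=\mathcal G\cup(u\oplus\mathcal G)$.

Any word is at odd distance from all words of one coset and at even distance from all words of the other. So it is within distance 3 of the code, and the two cosets cannot tie with each other. Two words of one coset cannot both be within distance 3 of it. Hence $\mathcal C$ is a tie-free $[24,13,3]$ code.

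It has no word of weight 1, one word of weight 3, and 21 words of weight 5, the last coming from the octads that contain $u$. In a product of perfect codes of length 24 with the first two properties, words of weight 5 arise only from repetition factors of length 5, of which there are at most four. So $\mathcal C$ is not such a product. □

*Overview of the Proofs.* We first show that the error patterns corrected at a codeword are the independent sets of a matroid, and that each flat of this matroid carries a shorter tie-free code. We next show that a connected component of rank $t$ is an unused coordinate, a repetition block, or a set of more than $t^2$ coordinates. A component of the last kind corrects too few errors for its size, which gives Theorem 2. For Theorem 1, a congruence satisfied by all bases forces a shortest counterexample either to be perfect or to have an extended perfect code as its even-weight subcode. Both alternatives are then excluded using (F1).

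## III. The Proofs of Theorems 1 and 2

The proof has four parts. Section III-A constructs the matroids, and Section III-B describes their components. Sections III-C and III-D deduce Theorems 1 and 2. Throughout, $\mathcal C$ is a binary tie-free code. Table I lists the main symbols.

We use standard matroid notions [19]. In particular, two distinct elements lie in the same component if and only if some circuit contains both. A set is independent if and only if its intersection with each component is independent. The components of a loopless matroid are flats.

**Table I. Main symbols.**

| Symbol | Description |
|---|---|
| $\pi(y)$, $f(y)$ | The codeword nearest to $y$, and its distance from $y$ |
| $\mathsf M_x$ | The matroid of error patterns corrected at the codeword $x$ |
| $r(\cdot)$, $\mathrm{cl}(\cdot)$ | Rank and closure in $\mathsf M_x$ |
| $t(S)$ | The rank of a link $S$, equal to half of one less than its size |
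| $\rho$ | The covering radius, equal to the rank of every $\mathsf M_x$ |
| $h(I)$ | The sum of $t(S)+1$ over short links $S$ saturated by $I$ |
| $\mu(K)$ | The number of links saturated by an independent $(\rho-1)$-set $K$ |

### A. The Matroid of Correctable Error Patterns

Suppose $y$ and $y'$ are adjacent, that is, at distance one, and $f(y')<f(y)$. Then $d(y,\pi(y'))\le f(y)$, so $\pi(y')=\pi(y)$ by uniqueness. Therefore

$$d(y,y')=1\ \text{ and }\ \pi(y)\ne\pi(y')\quad\Longrightarrow\quad f(y)=f(y'). \tag{3}$$

**Definition 2.** A set $I\subseteq[n]$ is *correctable* at $x\in\mathcal C$ if $\pi(x\oplus I)=x$. A *circuit* at $x$ is a minimal uncorrectable set. If $A$ is a circuit and $\pi(x\oplus A)=x\oplus S$, we call $S$ a *link* at $x$, or the link of $A$. We put $t(S)\triangleq(|S|-1)/2$. A correctable set $I$ *saturates* the link $S$ if $|I\cap S|=t(S)$.

By the triangle inequality, subsets of correctable sets are correctable.

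**Example 2.** In a perfect code of radius $t$, the circuits are all the $(t+1)$-sets, and the links lead to the codewords at distance $2t+1$. In a repetition product, the links are the sets $S_j$, and the circuits are their smallest majorities. □

**Proposition 1.** *The following hold at every codeword $x$.*

*i) The link $S$ of a circuit $A$ of size $t+1$ contains $A$ and has size $2t+1$. All $(t+1)$-subsets of $S$ are circuits with link $S$. No other link contains $A$.*

*ii) The correctable sets are the independent sets of a matroid $\mathsf M_x$. If $I$ is independent and $I+e$ is not, then $\pi(x\oplus(I+e))=x\oplus S$, where $S$ is the link of the circuit in $I+e$.*

*iii) A link $S$ at $x$ is also a link at $x\oplus S$, and the contractions satisfy $\mathsf M_{x\oplus S}/S=\mathsf M_x/S$.*

*Proof:* Translate so that $x=\emptyset$. For each $i\in A$, the word $A-i$ is decoded to $\emptyset$. So (3) gives $d(A,S)=t$. If some $i\in A$ were outside $S$, then $d(A-i,S)=t-1$, which is impossible. Thus $A\subseteq S$ and $|S|=2t+1$.

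Fix $K\subseteq[n]\setminus S$, and take $J\subset J'\subseteq S$ with $|J|=t$ and $|J'|=t+1$. We claim that

$$\pi(K\cup J)=\emptyset\iff\pi(K\cup J')=S. \tag{4}$$

The word $K\cup J'$ is at distance $|K|+t$ from $S$ and $|K|+t+1$ from $\emptyset$, so it is not decoded to $\emptyset$. If the left side of (4) holds, then (3) gives $f(K\cup J')=|K|+t$, and the right side follows. The converse is symmetric.

The inclusion graph between the $t$-subsets and the $(t+1)$-subsets of $S$ is connected. So, for fixed $K$, the statements in (4) hold either for all $J$ and $J'$ or for none. For $K=\emptyset$ they hold, because $\pi(A)=S$. Hence every $t$-subset of $S$ is correctable, and every $(t+1)$-subset is a circuit with link $S$. In particular, a circuit inside a link has that link as its own. This proves i).

Now let $I$ be correctable and let $I+e$ contain a circuit $A$, with link $S$. By (3), $f(I+e)=|I|$. Also,

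$$d(I+e,S)=|I|+2\big(t(S)+1-|(I+e)\cap S|\big)\le|I|.$$

So $S=\pi(I+e)$ and $A=(I+e)\cap S$. Thus $I+e$ contains only one circuit. If distinct circuits $A_1,A_2$ share an element $e$, it follows that $(A_1\cup A_2)-e$ is not correctable. This is the circuit elimination axiom, and ii) follows.

Finally, at the codeword $S$, the word $K\cup J'$ has error pattern $K\cup(S\setminus J')$. Taking $K=\emptyset$ in (4) shows that the $t$-subsets of $S$ are correctable at the codeword $S$, and that its $(t+1)$-subsets lead to $\emptyset$. So $S$ is a link there. For general $K$, (4) says that $K$ together with a basis of $S$ is independent at one codeword if and only if it is so at the other. This proves iii). ∎

For a codeword $x$ and $F\subseteq[n]$, let $Q(x,F)\triangleq\{x\oplus T:T\subseteq F\}$ be the subcube through $x$ with free coordinates $F$.

**Proposition 2.**

*i) Any two codewords are joined by a chain of steps $z\mapsto z\oplus S$, with $S$ a link at $z$. All the matroids $\mathsf M_x$ have the same rank, the covering radius $\rho$.*

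*ii) If $F$ is a flat of $\mathsf M_x$, then every word of $Q(x,F)$ is decoded to a codeword $z\in Q(x,F)$, and $F$ is a flat of the same rank in $\mathsf M_z$. Hence $\mathcal C\cap Q(x,F)$ is tie-free in $Q(x,F)$. Its matroid at $x$ is $\mathsf M_x|F$, and its links at $x$ are the links contained in $F$.*

*iii) If $I$ is independent in $\mathsf M_x$, the sets $S\setminus I$, for links $S$ saturated by $I$, partition $\mathrm{cl}(I)\setminus I$. Thus*

$$|\mathrm{cl}(I)|=|I|+\sum_{S\text{ saturated by }I}\big(t(S)+1\big). \tag{5}$$

*Proof:* Walk along a path of adjacent words starting at $x$. When the decision changes from a codeword $z$, the error pattern at $z$ changes from an independent set $I$ to a dependent set $I+e$. By Proposition 1, the new decision is $z\oplus S$ for a link $S\subseteq\mathrm{cl}(I)$, and the two matroids have the same rank. Since $f(z\oplus I)=|I|$ for independent $I$, this rank is the covering radius. This gives i).

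For ii), keep the path inside $Q(x,F)$. Suppose inductively that $z\in Q(x,F)$ and that $F$ is a flat of $\mathsf M_z$. Then $S\subseteq\mathrm{cl}(I)\subseteq F$, so $z\oplus S\in Q(x,F)$. The flats containing $S$, and their ranks, are determined by $t(S)$ and the contraction by $S$. So $F$ is a flat of the same rank at $z\oplus S$.

For iii), each $e\in\mathrm{cl}(I)\setminus I$ lies in the link of the unique circuit in $I+e$, and $I$ saturates this link. Conversely, if $I$ saturates $S$ and $e\in S\setminus I$, then $(I\cap S)+e$ is that circuit and $S$ is its link. ∎

### B. The Components of the Matroid

The next proposition describes the circuits formed by a link together with elements outside it.

**Proposition 3.** *Let $S$ be a link at $x$ with $t=t(S)\ge1$. Let $D$ be a circuit of $\mathsf M_x/S$ that is independent in $\mathsf M_x$. Then there is $K\subset S$ with $|K|=t-1$ such that the following hold.*

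*i) The set $K\cup D$ is independent. For each of the $t+2$ elements $b\in S\setminus K$, the set $(K\cup D)+b$ contains a unique circuit $A_b$, and $A_b\supseteq D+b$.*

*ii) For distinct $b,b'\in S\setminus K$, we have $K\subseteq A_b\cup A_{b'}$. Equivalently, the sets $K\setminus A_b$ are pairwise disjoint.*

*Proof:* For every $t$-subset $J$ of $S$, the set $J\cup D$ is dependent, while $J\cup(D-e)$ is independent for each $e\in D$. So $J\cup D$ contains a unique circuit, and this circuit contains $D$. It also meets $J$, because $D$ is independent. Fix one $J$ and delete from it an element of this circuit to obtain $K$. Then $K\cup D$ is independent, and i) follows by taking $J=K+b$.

For ii), take $e\in D$. By circuit elimination, $(A_b\cup A_{b'})-e$ contains a circuit. It lies in $(K+b+b')\cup(D-e)$. This set is obtained by adding $b'$ to an independent set, so its only circuit is $K+b+b'$. ∎

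Call a component $U$ of $\mathsf M_x$ *wide* if its rank $t$ is at least one, it contains a link of rank $t$, and

$$|U|\ge(t+1)(t+2)+1. \tag{6}$$

The count leading to (6) is modeled on the Tits bound for Steiner systems [20].

**Proposition 4.** *Every component of $\mathsf M_x$ is a coloop, a link, or wide.*

*Proof:* A component with one element is a coloop or a loop, and a loop is a link of size one. So let $|U|\ge2$. Any two elements of a link lie in a common circuit, so the link of any circuit in $U$ is contained in $U$. Choose a largest link $S\subseteq U$ and put $t=t(S)\ge1$.

We first show that $r(U)=t$. Otherwise $F=U\cap\mathrm{cl}(S)$ is a proper subset of $U$, and some circuit $A\subseteq U$ meets both $F$ and $U\setminus F$. The set $A\setminus F$ is independent in $\mathsf M_x$. It is dependent in $\mathsf M_x/S$, because submodularity gives

$$r(F\cup A)\le t+(|A|-1)-|A\cap F|<t+|A\setminus F|.$$

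So it contains a circuit $D$ of $\mathsf M_x/S$, and $|D|\ge2$ because $D$ avoids $\mathrm{cl}(S)$. In Proposition 3, the $t+2$ sets $K\setminus A_b$ are disjoint subsets of a $(t-1)$-set, so one of them is empty. The corresponding circuit $A_b\subseteq U$ has size $t+|D|\ge t+2$. Its link is larger than $S$, a contradiction.

Now suppose $U\ne S$ and take $e\in U\setminus S$. Apply Proposition 3 with $D=\{e\}$. The independent set $I=K+e$ saturates the link $S_b$ of each $A_b$. These links are distinct: if $S_b=S_{b'}$, this link would contain the circuit $K+b+b'$ and hence equal $S$, although it contains $e$. By Proposition 2 iii), the sets $S_b\setminus I$ are disjoint subsets of $U\setminus I$. Their sizes are $|A_b|=t+1-|K\setminus A_b|$. Therefore

$$|U|\ge t+(t+2)(t+1)-(t-1),$$

which is (6). ∎

The matroid at a single codeword can determine the whole code.

**Proposition 5.** *If some $\mathsf M_x$ has no loop and no wide component, then $\mathcal C$ is a repetition product.*

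*Proof:* By Proposition 4, the links at $x$ are exactly the components other than coloops. Call them $S_1,\ldots,S_k$. Let $S$ be one of them and put $x'=x\oplus S$. The matroid $\mathsf M_{x'}/S=\mathsf M_x/S$ is the direct sum of the other components of $\mathsf M_x$. It has no loop, so $\mathsf M_{x'}$ has no loop either. Moreover, a set of rank $j$ in this contraction has at most $3j$ elements.

Let $U$ be a component of $\mathsf M_{x'}$ of rank $t$. Then $|U\setminus S|\le3t$. Also $|U\cap S|\le2t+1$, because $S$ is either inside $U$ or disjoint from it. Since $5t+1<(t+1)(t+2)+1$, the component $U$ is not wide.

The component containing $S$ is therefore a link, and so it equals $S$. It follows that $\mathsf M_{x'}=\mathsf M_x$. By Proposition 2 i), every codeword has the links $S_1,\ldots,S_k$, and $\mathcal C$ consists of the words $x\oplus\bigcup_{j\in J}S_j$. ∎

### C. Classification at Large Minimum Distance

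A code of minimum distance at least 8 contains no Golay code, so it suffices to prove the second assertion of Theorem 1. Let $\mathcal C$ be a counterexample of smallest blocklength. It is tie-free, has minimum distance at least 4, contains no Golay code, and is not a repetition product. Every link has $t(S)\ge2$.

Fix any codeword $x$. If $F\ne[n]$ is a flat of $\mathsf M_x$, then $\mathcal C\cap Q(x,F)$ is a repetition product, by Proposition 2 ii) and minimality. So $\mathsf M_x|F$ is a direct sum of links and coloops. By Proposition 5, $\mathsf M_x$ has a wide component. This component is a flat, so it must be $[n]$. Consequently $\mathsf M_x$ has a link of rank $\rho\ge2$, and

$$n\ge\rho^2+3\rho+3. \tag{7}$$

Call a link *short* if $t(S)<\rho$. The description of the proper flats gives two properties.

- **(P1)** Each short link is a flat. Two distinct links whose union has rank below $\rho$ are disjoint.
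- **(P2)** If a basis $B$ saturates two distinct short links $S,S'$ that intersect, then $B\subseteq S\cup S'$.

For (P2), note that $B\cap(S\cup S')$ spans $S\cup S'$, which has rank $\rho$ by (P1).

For an independent set $I$, let $h(I)$ be the sum of $t(S)+1$ over the short links that $I$ saturates. Every other link saturated by a basis contributes $\rho+1$ to (5). Hence

$$h(B)\equiv n+1\pmod{\rho+1}\qquad\text{for every basis }B. \tag{8}$$

For an independent set $K$ of size $\rho-1$, let $\mu(K)$ be the number of links it saturates. These links are short, and by (P1) they are pairwise disjoint.

**Proposition 6.** *In the counterexample, $\mu(K)\le1$ for every such $K$, at every codeword.*

*Proof:* We use the following claim, proved in Appendix A.

*Claim.* Let $K$ be independent of size $\rho-1$, and let it saturate a link $G$. Then there is a basis $B=K+e$ with

$$h(B)\equiv h(K)-m\pmod{\rho+1}\qquad\text{for some }0\le m\le t(G).$$

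If $\mu(K)\ge2$, this basis saturates exactly the same short links as $K$.

Suppose $K$ saturates two distinct links $F$ and $G$, and take $B$ from the claim. Choose $a\in F\cap K$ and put $K'=B-a$. The short links saturated by $B$ are pairwise disjoint, so $K'$ saturates all of them except $F$. Thus $K'$ saturates $G$, and $h(K')=h(B)-t(F)-1$.

Applying the claim to $K'$ gives a basis $B'$ with

$$h(B)-h(B')\equiv t(F)+1+m\pmod{\rho+1},\qquad 0\le m\le t(G).$$

Since $t(F)+t(G)\le|K|=\rho-1$, the right side lies between $1$ and $\rho$. This contradicts (8). ∎

**Proposition 7.** *In the counterexample, either no codeword has a short link, or $\rho\ge3$ and $\rho+1$ divides $n$.*

*Proof:* For a basis $B$, put $\sigma(B)=\sum_{a\in B}\mu(B-a)$. A short link $S$ saturated by $B$ is counted $\rho-t(S)$ times in this sum. So

$$\sigma(B)\equiv-h(B)\equiv-(n+1)\pmod{\rho+1}.$$

Proposition 6 gives $0\le\sigma(B)\le\rho$. Hence $\sigma(B)$ has one value $s$ for all bases at all codewords.

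Take a link $S$ of rank $\rho$. All its $\rho$-subsets are bases. Define $g(K)=\mu(K)-s/\rho$ on its $(\rho-1)$-subsets. We show that $g=0$ by the standard argument for the full rank of inclusion matrices [21]. With $B$, $K$ and $L$ ranging over the subsets of $S$ of sizes $\rho$, $\rho-1$ and $\rho-2$, expansion of the squares gives

$$\sum_B\Big(\sum_{K\subset B}g(K)\Big)^2=\sum_L\Big(\sum_{K\supset L}g(K)\Big)^2+3\sum_Kg(K)^2.$$

The left side is zero, so $g=0$. Thus $s/\rho$ is an integer, and $s\in\{0,\rho\}$.

If $s=0$, there is no short link, since any link is saturated by some basis. If $s=\rho$, the congruence shows that $\rho+1$ divides $n$. In that case a short link exists, so $\rho\ge3$. ∎

*Proof of Theorem 1:* Suppose first that there are no short links. Then all patterns of weight at most $\rho$ are correctable at every codeword, and $\rho$ is the covering radius. So $\mathcal C$ is perfect. By (7) and (F1), it has length 23 and radius 3, contrary to the assumption that it contains no Golay code.

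Suppose next that $\rho\ge3$ and that $\rho+1$ divides $n$. We proceed in three steps.

*Step 1: No two codewords are at even distance $2j$ with $1\le j\le\rho$.* Let $x$ and $x\oplus T$ be such a pair. For each $j$-subset $J$ of $T$, the word $x\oplus J$ is equidistant from the two codewords, so $J$ is dependent at $x$. A basis $I$ of $T$ therefore has $|I|\le j-1\le\rho-1$. It extends to an independent $(\rho-1)$-set, so by Proposition 6 it saturates at most one link. Now (5) gives

$$|T|\le|\mathrm{cl}(I)|\le2|I|+1\le2j-1,$$

a contradiction.

*Step 2.* Let $\eta(y)$ be the number of codewords $z$ with $d(y,z)\le\rho$ and $d(y,z)\equiv\rho\pmod2$. Step 1 gives $\eta(y)\le1$. We prove that $\eta(y)=1$ by downward induction on $k=f(y)\le\rho$.

If $k\equiv\rho\pmod 2$, then $\pi(y)$ is counted. Otherwise $k<\rho$. Write $y=x\oplus I$ with $x=\pi(y)$, extend $I$ to an independent set $I'$ of size $k+1$, and put $y'=x\oplus I'$. Among the $n$ words adjacent to $y'$, there are $k+1$ of the form $x\oplus(I'-i)$, and $y$ is one of them. Each of the others is either decoded to $x$ at distance $k+2$ or, by (3), has $f=k+1$. By induction, those others have $\eta=1$.

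Consider the sum of $\eta$ over all words adjacent to $y'$. A codeword at distance $j$ from $y'$ contributes

- $n$, if $j\le\rho-1$ and $j\equiv\rho-1\pmod2$;
- $\rho+1$, if $j=\rho+1$;
- $0$, otherwise.

The sum is thus divisible by $\rho+1$, and so is $n$. Hence the number of adjacent words with $\eta=0$ is divisible by $\rho+1$. This number is at most $k+1\le\rho$, so it is zero. In particular, $\eta(y)=1$.

*Step 3.* By Step 2, each word whose weight has the parity of $\rho$ is within distance $\rho$ of exactly one even-weight codeword. Delete the last coordinate of the even-weight codewords. A word $v\in\{0,1\}^{n-1}$ has a unique extension $y$ whose weight has the parity of $\rho$. By parity, $v$ is within distance $\rho$ of a punctured even-weight codeword exactly when $y$ is within distance $\rho$ of the original one.

The punctured words therefore form a perfect code of radius $\rho$ and length $n-1$. By (7) and (F1), $\rho=3$. But then $\eta(x)=1$ for a codeword $x$ means that another codeword lies at distance 1 or 3 from $x$. This contradicts the minimum distance and completes the proof. ∎

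### D. The Largest Reliable Tie-Free Code

We return to an arbitrary binary tie-free code. The probability $P_c(x)$ of correct decoding when $x$ is sent is the probability that the noise pattern is independent in $\mathsf M_x$. It factors over the components, which we bound separately.

A wide component of size $m$ has $m\ge7$ and rank below $\sqrt m$. Its factor is therefore at most $e^{-\gamma m}$, where

$$\gamma\triangleq\inf_{m\ge7}\Big(-\frac1m\ln\Pr\big[\mathrm{Bin}(m,p)\le\sqrt m\,\big]\Big).$$

Each term in the infimum is positive, and the probability is at most $(m+1)^{\sqrt m}(1-p)^m$. Hence $\gamma>0$.

A component that is a link of size $\ell$ has factor $1-\beta_\ell$, where $\beta_\ell=\Pr[\mathrm{Bin}(\ell,p)>\ell/2]$. The term with $(\ell+1)/2$ errors and the Chernoff bound give

$$\frac{\sqrt p}{\ell+1}\,e^{-E_p\ell}\le\beta_\ell\le e^{-E_p\ell}. \tag{9}$$

**Proposition 8.** *For all $L,\lambda>0$, every tie-free code satisfies*

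$$1-a_n\le e^{-L}+\frac{2^{\Phi}}M,\qquad\text{where}\quad\Phi\triangleq\frac n\lambda+L\Big(\frac1\gamma+\frac{(\lambda+1)e^{E_p\lambda}}{\sqrt p}\Big). \tag{10}$$

*Proof:* Let $x$ be a codeword with $P_c(x)\ge e^{-L}$. Let $w$ be the total size of the wide components of $\mathsf M_x$, and let $\ell_1,\ldots,\ell_k$ be the sizes of the components that are links. The bounds above give

$$\gamma w+\sum_{j=1}^k\beta_{\ell_j}\le L.$$

Thus $w\le L/\gamma$. By (9), at most $L(\lambda+1)e^{E_p\lambda}/\sqrt p$ of the $\ell_j$ are at most $\lambda$. At most $n/\lambda$ of them exceed $\lambda$. Hence $w+k\le\Phi$.

A coloop has two independent subsets, and a link of size $\ell$ has $2^{\ell-1}$. By Proposition 4, the decoding region of $x$ has at least $2^{n-w-k}\ge2^{n-\Phi}$ words. The regions are disjoint, so at most $2^\Phi$ codewords satisfy $P_c(x)\ge e^{-L}$. Averaging over the code gives (10). ∎

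*Proof of Theorem 2:* For i), take $\epsilon_0(p)=\min\{p,\,1-e^{-\gamma}\}$. If $P_c(x)>1-\epsilon_0(p)$, then $\mathsf M_x$ has no loop and no wide component. Proposition 5 applies.

For the upper bound in ii), take $L=\ln\frac2{1-\epsilon}$ and, for large $n$, $\lambda=(\ln n-3\ln\ln n)/E_p$. Then $(\lambda+1)e^{E_p\lambda}=O(n/\ln^2n)$, so $\Phi=(E_p+o(1))\,n/\ln n$. If $a_n\le\epsilon$, then (10) gives $M\le2^{\Phi+1}/(1-\epsilon)$.

For the lower bound, let $\ell$ be the least odd integer not below $(\ln n)/E_p$. Use a repetition product with $k=\lfloor n/\ell\rfloor$ blocks of size $\ell$. It carries $k=(E_p+o(1))\,n/\ln n$ bits. By (9), $a_n\le k/n\le1/\ell$, which tends to zero.

For iii), take $\lambda=4/R$. Choose $L=\alpha'n$, with $\alpha'=\alpha'(p,R)>0$ small enough that $\Phi\le nR/2$. Then (10) gives $1-a_n\le e^{-\alpha'n}+2^{-nR/2}$, and we may take $\alpha=\min\{\alpha',(R\ln2)/2\}$. ∎

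## IV. Conclusion

We studied the codes for which the asymptotic generalized Poor-Verdú bound is exact on the BSC. At minimum distance at least eight, or at sufficiently small error probability, they are the repetition products. At any fixed error probability below one, the best of them carries $(E_p+o(1))\,n/\ln n$ bits. So although ties do not change the error exponent [4], every sufficiently long reliable code of a given positive rate has them.

The classification at smaller distances is incomplete. At minimum distance at least four, any tie-free code other than a repetition product contains a Golay code. We do not know whether it must be a product of Golay and repetition codes. At distances one and three, the example in [14] and Example 1 show that other structures occur. Our results concern the existence of ties, and lower bounds on their probability remain to be studied.

## Appendix A. The Proof of the Claim in Proposition 6

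Let $\mathcal H$ be the family of short links $H$ with

$$|H\cap K|=t(H)-1\qquad\text{and}\qquad H\cap K\cap G=\emptyset.$$

Each such $H$ is spanned by $H\cap K\subseteq K\setminus G$ and one more element. So any two members of $\mathcal H$ have a union of rank at most

$$|K\setminus G|+2=\rho+1-t(G)\le\rho-1.$$

By (P1), the members of $\mathcal H$ are pairwise disjoint. Since $t(H)\ge2$, each has size $2|H\cap K|+3\le5|H\cap K|$. Their union therefore has at most $5|K\setminus G|\le5(\rho-3)$ elements.

The links saturated by $K$ are disjoint, so (5) gives $|\mathrm{cl}(K)|\le3\rho$. Since $8\rho-15<\rho^2+3\rho+3\le n$, there is an element $e$ outside $\mathrm{cl}(K)$ and outside all members of $\mathcal H$. Put $B=K+e$, which is a basis.

Call a short link *new* if it is saturated by $B$ but not by $K$. A new link $H$ contains $e$ and has $|H\cap K|=t(H)-1$. It is not in $\mathcal H$, so it meets $G$. By (P2),

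$$B\setminus H\subseteq G\cap K. \tag{11}$$

Two distinct new links both contain $e$, so by (P2) their union contains $B$. The sets $B\setminus H$ are thus pairwise disjoint subsets of $G\cap K$. Their total size $m$ satisfies $0\le m\le t(G)$. Since $t(H)+1=\rho+1-|B\setminus H|$ for each new link, we obtain

$$h(B)\equiv h(K)-m\pmod{\rho+1}.$$

Finally, suppose $K$ saturates a second link $F$. Then $F$ is disjoint from $G$, so (11) gives $F\cap K\subseteq H$ for every new link $H$. As $H$ is a flat and $F\cap K$ spans $F$, this forces $F\subseteq H$. By Proposition 1 i), $F=H$, which is impossible because $H$ is new. So there are no new links in this case. ∎

## Appendix B. The Proof of Theorem 3

Let $\mathcal C$ be a tie-free code with at least two codewords over an alphabet of size $q\ge3$. Let $\Delta(x,y)$ be the set of positions where $x$ and $y$ differ. The implication (3) holds with the same proof. We first extend the parts of Section III-A that are needed.

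Call $I$ correctable at $x$ if some word $y$ with $\Delta(x,y)=I$ is decoded to $x$. Then every such word is decoded to $x$. Indeed, these words are connected under adjacency. If one is decoded to $x$ and an adjacent one $y'$ is not, then (3) gives $f(y')=|I|=d(x,y')$, contradicting uniqueness. As before, subsets of correctable sets are correctable.

Let $A$ be a minimal uncorrectable set of size $t+1$. Take $y$ with $\Delta(x,y)=A$ and put $x'=\pi(y)$. By (3), $d(y,x')=t$. Resetting any position of $A$ to its value in $x$ gives a word decoded to $x$, whose distance from $x'$ must exceed $t$. So $x'$ agrees with $y$ on $A$. The set $S=\Delta(x,x')$ therefore contains $A$ and has size $2t+1$. We again call it a link.

The proof of (4) applies to the words that agree with $x$ or $x'$ at each position of $S$ and have fixed symbols outside $S$. It gives two conclusions.

- At both $x$ and $x'$, the correctable subsets of $S$ are those of size at most $t$.
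- For $K$ disjoint from $S$, the union of $K$ with a $t$-subset of $S$ is correctable at $x$ if and only if it is correctable at $x'$, whichever $t$-subsets are used.

Next let $I$ be correctable and $I+e$ uncorrectable, and take $z$ with $\Delta(x,z)=I+e$. For a circuit $A\subseteq I+e$, let $y$ agree with $z$ on $A$ and with $x$ elsewhere, and put $x'=\pi(y)$. Then

$$d(z,x')\le d(z,y)+d(y,x')=|I|=f(z).$$

So $x'=\pi(z)$, and equality forces $A=\{i\in I+e:z_i=x'_i\}$. Thus $I+e$ contains only one circuit, and the correctable sets form a matroid. The two conclusions above say that the matroids at $x$ and $x'$ have the same contraction by $S$.

When the decision changes from $x$ between adjacent words, the difference set must gain an element, because the other possible difference sets are correctable. The proof of Proposition 2 ii) therefore applies, with $Q(x,F)$ now the set of words agreeing with $x$ outside $F$.

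Links exist because $\mathcal C$ has at least two codewords. Choose a link $S=\Delta(x,x')$ of smallest size $2t+1$ over all codewords, and let $F$ be its closure at $x$. Every word of $Q(x,F)$ is decoded to a codeword of $Q(x,F)$ at which $F$ has rank $t$, so it lies within distance $t$ of that codeword. By the minimality of $S$, all patterns of weight at most $t$ are correctable at every codeword, so the balls of radius $t$ are disjoint.

Hence $\mathcal C\cap Q(x,F)$ is a perfect code of radius $t$ containing both $x$ and $x'$. If the minimum distance of $\mathcal C$ is at least 6, then $t\ge3$, which contradicts (F2). ∎

## References

[1] H. V. Poor and S. Verdú, "A lower bound on the probability of error in multihypothesis testing," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[2] P.-N. Chen and F. Alajaji, "A generalized Poor-Verdú error bound for multihypothesis testing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

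[3] L.-H. Chang, P.-N. Chen, F. Alajaji, and Y. S. Han, "The asymptotic generalized Poor-Verdú bound achieves the BSC error exponent at zero rate," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[4] L.-H. Chang, P.-N. Chen, F. Alajaji, and Y. S. Han, "Decoder ties do not affect the error exponent of the memoryless binary symmetric channel," arXiv:2007.04080, 2020.

[5] L.-H. Chang, P.-N. Chen, and F. Alajaji, "On decoder ties for the binary symmetric channel with arbitrarily distributed input," arXiv:2303.08175, 2023.

[6] E. Haim, Y. Kochman, and U. Erez, "The importance of tie-breaking in finite-blocklength bounds," in *Proc. IEEE Int. Symp. Inf. Theory*, 2013, pp. 1725–1729.

[7] J. Honda, "Comprehensive analysis on exact asymptotics of random coding error probability," arXiv:1707.04401, 2017.

[8] A. Tietäväinen, "On the nonexistence of perfect codes over finite fields," *SIAM J. Appl. Math.*, vol. 24, pp. 88–96, 1973.

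[9] J. H. van Lint, "A survey of perfect codes," *Rocky Mountain J. Math.*, vol. 5, pp. 199–224, 1975.

[10] M. R. Best, "Perfect codes hardly exist," *IEEE Trans. Inf. Theory*, vol. 29, pp. 349–351, 1983.

[11] Y. Hong, "On the nonexistence of nontrivial perfect $e$-codes and tight $2e$-designs in Hamming schemes $H(n,q)$ with $e\ge3$ and $q\ge3$," *Graphs Combin.*, vol. 2, pp. 145–164, 1986.

[12] M. Livingston and Q. F. Stout, "Perfect dominating sets," *Congr. Numer.*, vol. 79, pp. 187–203, 1990.

[13] P. M. Weichsel, "Dominating sets in $n$-cubes," *J. Graph Theory*, vol. 18, pp. 479–488, 1994.

[14] P. R. J. Östergård and W. D. Weakley, "Constructing covering codes with given automorphisms," *Des. Codes Cryptogr.*, vol. 16, pp. 65–73, 1999.

[15] T. Helleseth and T. Kløve, "The Newton radius of codes," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[16] T. Helleseth, T. Kløve, and V. I. Levenshtein, "Error-correction capability of binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

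[17] J. Fletcher and W. B. Moors, "Chebyshev sets," *J. Aust. Math. Soc.*, vol. 98, 2015.

[18] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. North-Holland, 1977.

[19] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[20] J. Tits, "Sur les systèmes de Steiner associés aux trois « grands » groupes de Mathieu," *Rend. Mat. e Appl.*, vol. 23, pp. 166–184, 1964.

[21] D. H. Gottlieb, "A certain class of incidence matrices," *Proc. Amer. Math. Soc.*, vol. 17, pp. 1233–1237, 1966.
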